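# Limits of Power and Level Robustness in Testing a General Linear Hypothesis with Many Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Basu (2018, arXiv:1810.00552) showed that density power divergence tests of a composite hypothesis have a bounded power influence function in normal fixed-carrier regression. We ask how much better an arbitrary test can be, for a linear hypothesis with $r$ restrictions and equal leverages. Averaged over isotropic normal alternatives of size $\rho$, the maximal power influence of every test is at least the slope of its average power, less $2(\rho/\sqrt r)^3$. For large $r$, the limiting formula for the least sensitive divergence test exceeds this bound by 26%. Among tests with slope of order at least $1/\rho$, the least limiting ratio of influence to slope is a step function of $\log\rho/\log r\in(1/4,1/2)$, which we determine on each open step. We also let each of the $n$ responses be contaminated with probability $\epsilon/\sqrt n$. As $r\to\infty$, the least detectable distance, optimized over tests, sample sizes and equal-leverage designs, has order $r^{1/4}+\epsilon$ if and only if $\epsilon=O(r^c)$ for some $c<1/2$. It is asymptotic to $2\epsilon$ when $r^{1/4}\ll\epsilon\ll r^{3/8}$, and the exponent $3/8$ cannot be raised.

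*Keywords:* Power Influence Function, Robust Hypothesis Testing, Minimax Lower Bound, Non-Homogeneous Observation, Linear Regression.

## 1. Introduction and Background

A bounded influence function shows that a test is locally stable, but it does not show whether a much more stable test exists. For independent non-homogeneous observations, Ghosh and Basu (2018a) built tests from the density power divergence (DPD) of Basu et al. (1998). Ghosh and Basu (2018b) then derived their power influence function (PIF) and level influence function for composite hypotheses, with a separate contamination point for each observation. Their main application is the general linear hypothesis in the normal fixed-carrier linear regression model (LRM). We study how far their conclusions for this model can be improved.

The classical optimality results do not answer this question. Heritier and Ronchetti (1994) and Müller (1998) optimize within classes of tests built on M-estimators or asymptotically linear estimators. Such restrictions can be costly in high dimension, as He and Simpson (1993) showed for estimation. The bounds of Huber (1965) and Rieder (1994) cover all tests, but they rest on a least favourable pair of distributions, whereas here the alternatives surround the null hypothesis.

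The closest recent result is due to Diakonikolas et al. (2026). They take $p$ random Gaussian covariates and contaminate the responses with probability $\epsilon/\sqrt n$. On the $\sqrt n$ scale, their minimax estimation error is of order $\sqrt p+\epsilon/\sqrt{\log(e+\epsilon^2/p)}$. They also give barriers at order $\epsilon$ for statistical query and low-degree algorithms. For $\epsilon\le\sqrt p$, which is the range studied here, their information-theoretic rate does not involve the contamination. Related tolerant testing problems in the Gaussian sequence model are treated by Kania et al. (2025) through moment matching with independent coordinates. Such independence is not available for a general design.

Our lower bounds hold for all tests and for each fixed design. For $r$ restrictions and equal leverages, the conclusions are as follows.

1. The maximal PIF, averaged over isotropic normal alternatives, is at least the slope of the average power, up to an explicit remainder. As $r\to\infty$, for slopes of order at least the reciprocal of the distance, the best constant is $1$ at distances between $r^{1/4}$ and $r^{3/8}$. It is at most $2/3$ between $r^{3/8}$ and $r^{5/12}$, and it falls to zero in steps as the exponent approaches $1/2$. We identify the constant on every step.
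2. If $r\to\infty$ and $\epsilon=o(r^{3/8})$, no test keeps both its level and its power at a distance below $(2-o(1))\epsilon$. A lower bound of order $\epsilon$ persists for $\epsilon=O(r^c)$ with $c<1/2$. Heavily replicated designs show that the constant $2$ and the exponents $3/8$ and $1/2$ are sharp.

Several tools are borrowed. Splitting a bounded function of a normal variable into a linear part and a residual comes from Rietz's (1974) proof of Grothendieck's inequality. Inverting a correlation series is the idea of Krivine (1979). Iterated Poincaré-type inequalities appear in Adamczak and Wolff (2015), and cumulant expansions in Barbour (1986). Moment matching and Hermite estimators of even norms follow Lepski et al. (1999).

Section 2 describes the set-up and the DPD benchmark. Sections 3 and 4 contain the lower bounds, and Section 5 constructs the designs and tests that show their sharpness. Section 6 discusses what remains open. Notations are collected in Appendix A.

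## 2. Tests for the General Linear Hypothesis under Contamination

Let $Y\sim N_n(\mu,\sigma^2I)$ with $\mu=X\beta$, where $X$ is a fixed $n\times p$ matrix of rank $p$ and $\sigma$ is unknown. We test $H_0:L^T\beta=l_0$, where $L$ is $p\times r$ of rank $r$. After a translation, $l_0=0$.

Let $P$ be the orthogonal projection onto the column space $\mathcal E$ of $X(X^TX)^{-1}L$. Then $H_0$ states that $P\mu=0$. We call $\|P\mu\|/\sigma$ the *distance* of an alternative; its square is the non-centrality parameter of the $F$ test. Put
$$K=\frac nr\max_iP_{ii}\ge1 .$$
The design is *balanced* if $K=1$. This holds, for example, for the usual hypotheses on main effects and interactions in equally replicated complete factorial layouts.

A test is any Borel function $\delta:\mathbb R^n\to[0,1]$. Under contamination of radius $\epsilon\le\sqrt n$, the responses are independent with
$$Y_i\sim(1-\eta)N(\mu_i,\sigma^2)+\eta\Lambda_i,\qquad \eta=\epsilon/\sqrt n,\tag{1}$$
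where the distributions $\Lambda_i$ are arbitrary. We use two measures of robustness.

*Power influence.* Take $\sigma=1$ and write $\Psi(\mu)=E\delta(\mu+W)$ for $\mu\in\mathbb R^n$, where $W\sim N_n(0,I)$. When each $\Lambda_i$ is degenerate at $t_i$, the derivative of the rejection probability at $\epsilon=0$ is
$$PIF(t;\mu)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i(t_i),\qquad \psi_i(y)=E_\mu\delta(Y_1,\dots,Y_{i-1},y,Y_{i+1},\dots,Y_n)-\Psi(\mu).\tag{2}$$
Ghosh and Basu (2018b) define the PIF as the limit of this derivative; we keep $n$ finite. Let $\gamma(\mu)=\sup_t|PIF(t;\mu)|$. With $G\sim N_n(0,P)$, define the average power and the average sensitivity by
$$\Pi(\rho)=E\Psi(\rho G/\sqrt r),\qquad \Gamma(\rho)=E\gamma(\rho G/\sqrt r).$$
For large $r$ these are averages over a thin shell of alternatives at distance $\rho$.

*Separation.* Fix $0<\alpha<\alpha'<1$. Let $\rho^*(\epsilon)$ be the infimum of those $\rho$ for which some test has level at most $\alpha$, and power at least $\alpha'$ at all distances $\ge\rho$, under every contamination (1). The test may depend on the design, $\epsilon$ and $\rho$.

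*The DPD benchmark.* For a tuning parameter $\tau>0$, put
$$\psi_\tau(z)=(1+\tau)^{3/2}ze^{-\tau z^2/2},\qquad \gamma_\tau=\sup|\psi_\tau|=\frac{(1+\tau)^{3/2}}{\sqrt{e\tau}}.$$
The least value of $\gamma_\tau$ is $\gamma_{1/2}=\sqrt{27/(4e)}\approx1.576$. For fixed $p$ and $n\to\infty$, Theorem 3.1 of Ghosh and Basu (2018b) reduces the DPD test to a chi-square test in $\mathcal E$. Contamination shifts the mean $P\mu/\sigma$ by $\epsilon n^{-1/2}P\psi_\tau(z)$, where $z$ is the vector of standardized contamination points. This has two consequences.

First, in a unit direction $u\in\mathcal E$, the maximal PIF is $\gamma_\tau\|u\|_1/\sqrt n$ times the slope of the power. On a balanced design, the average of this factor over $u$ tends to $\sqrt{2/\pi}\,\gamma_\tau$ as $r\to\infty$. At $\tau=1/2$ this is
$$\sqrt{27/(2\pi e)}\approx1.257.\tag{3}$$
Second, the shift has norm at most $\gamma_\tau\epsilon$. With its critical value raised accordingly, the limiting test at $\tau=1/2$ has separation at most
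$$3.152\,\epsilon+O(r^{1/4}).\tag{4}$$
We use (3) and (4) only for comparison. None of our theorems depends on them.

## 3. A Lower Bound for the Power Influence Function

Let $\xi\sim N(0,1)$ and $a=E|\xi|=\sqrt{2/\pi}$. For integers $j\ge1$, put
$$\nu_j=\frac12-\frac1{4j},\qquad \lambda_j=\max_Q\frac{E[\xi Q(\xi)]}{E|Q(\xi)|},\qquad c_j=\frac1{a\lambda_j},$$
where $Q$ ranges over the nonzero polynomials of degree at most $2j-1$. Thus $\nu_1=1/4$, $\nu_2=3/8$ and $\nu_3=5/12$.

Write $P=D\Sigma D$, where $D=\mathrm{diag}(\sqrt{P_{ii}})$ and $\Sigma$ is a correlation matrix. Then $G=D\zeta$ with $\zeta\sim N_n(0,\Sigma)$. Call a centred random vector $Z\in\mathbb R^n$ *$A$-regular* if it is an $A$-Lipschitz function of a standard normal vector and $E\|Z\|^2\le A^2r$. In particular, $G$ is $1$-regular.

**Lemma 3.1.**

*(i) For every test and every $k\ge1$, $\|\nabla^k\Psi\|\le\sqrt{k!}/2$ on $\mathbb R^n$.*

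*(ii) Let $Z$ be $A$-regular and $m\ge1$. Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and bounded, with bounded derivatives. There is a polynomial map $Q$ of degree less than $m$ such that $E\nabla^kQ(Z)=E\nabla^kF(Z)$ for $0\le k<m$, and*
$$\{E\|F(Z)-Q(Z)\|^2\}^{1/2}\le A^m\sup\|\nabla^mF\|.$$

**Proof.** For a multi-index $\iota$, we have $\partial^\iota\Psi(\mu)=E[\delta(\mu+W)He_\iota(W)]$. Bessel's inequality gives
$$\|\nabla^k\Psi\|^2=k!\sum_{|\iota|=k}(\partial^\iota\Psi)^2/\iota!\le k!\,\mathrm{Var}\,\delta(\mu+W)\le k!/4.$$
For (ii), the moment conditions determine the coefficients of $Q$ successively, from the highest degree down. Each $\nabla^k(F-Q)(Z)$ with $k<m$ is then centred. By the Gaussian Poincaré inequality,
$$E\|\nabla^k(F-Q)(Z)\|^2\le A^2E\|\nabla^{k+1}(F-Q)(Z)\|^2.$$
Iterate this and use $\nabla^mQ=0$. □

**Theorem 3.2.** *For every design, every test, every $j\ge1$ and every $\rho>0$,*
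$$\sqrt K\,\Gamma(\rho)\ge c_j|\Pi'(\rho)|-C_j\Big(\frac\rho{\sqrt r}\Big)^{2j+1},\qquad C_j=\tfrac12\sqrt{(2j+2)!\,(\pi/2-c_j^2)}.\tag{5}$$
*Here $c_1=1$, $C_1<2$, $c_2\le2/3$, and $1/(11\sqrt j)\le c_j\le1/\sqrt j$.*

**Proof.** We have $\partial_i\Psi(\mu)=E[\xi\psi_i(\mu_i+\xi)]$, so that $|\partial_i\Psi(\mu)|\le\frac a2(\sup\psi_i-\inf\psi_i)$. The points $t_i$ in (2) vary separately, and therefore
$$\|\nabla\Psi(\mu)\|_1\le a\sqrt n\,\gamma(\mu).\tag{6}$$

The functional $Q\mapsto E[\xi Q(\xi)]$ has norm $\lambda_j$ on the polynomials of degree at most $2j-1$ in Gaussian $L^1$. By the Hahn–Banach theorem, there is a function $h$ with $|h|\le\lambda_j$ and $E[h(\xi)Q(\xi)]=E[\xi Q(\xi)]$ for all these $Q$. The odd part of $h$ has the same properties, so we take $h$ odd. Then $\xi-h(\xi)$ is orthogonal to all polynomials of degree at most $2j$, and its second moment is at most $\lambda_j^2-1$.

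Put $H=Dh(\zeta)$. Then
$$\|H\|_\infty\le\lambda_j\sqrt{Kr/n},\qquad E\|G-H\|^2\le(\lambda_j^2-1)r.$$
Given $\zeta_i$, the conditional expectation of a polynomial in $\zeta$ is a polynomial in $\zeta_i$ of no larger degree. Hence $E\langle G-H,Q(G)\rangle=0$ for every polynomial map $Q$ of degree at most $2j$.

Let $s=\rho/\sqrt r$ and $F(x)=\nabla\Psi(sx)$. Take $Q$ from Lemma 3.1(ii) with $Z=G$ and $m=2j+1$. Then
$$\sqrt r\,\Pi'(\rho)=E\langle G,F(G)\rangle=E\langle H,F(G)\rangle+E\langle G-H,F(G)-Q(G)\rangle.$$
By (6), the first term on the right is at most $a\lambda_j\sqrt{Kr}\,\Gamma(\rho)$ in absolute value. By Lemma 3.1, the second is at most
$$\tfrac12\sqrt{(\lambda_j^2-1)r\,(2j+2)!}\;s^{2j+1}.$$
Multiplying by $c_j/\sqrt r$ gives (5).

Since $E|x+\xi|$ is least at $x=0$, we have $c_1=1$ and $C_1\approx1.85$. The choice $Q(x)=x^{2j-1}$ gives $c_j\le(2j-2)!!/(2j-1)!!\le j^{-1/2}$.

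For the reverse bound, Gaussian hypercontractivity (Nelson, 1973) states that $\|Q(\xi)\|_4\le3^{d/2}\|Q(\xi)\|_2$ in degree $d$. Interpolation then gives $\|Q(\xi)\|_2\le3^d\|Q(\xi)\|_1$. If $d\le2j-1$ and $\|Q(\xi)\|_1=1$, it follows that
$$E[\xi Q(\xi)]\le\|\xi\|_{2j}\|Q(\xi)\|_{2j/(2j-1)}\le\sqrt{2j}\,\|Q(\xi)\|_2^{1/j}\le9\sqrt{2j}.$$
Hence $c_j\ge1/(11\sqrt j)$. □

**Corollary 3.3.** *Fix $j$, and let $r\to\infty$ with $0<\rho=o(r^{\nu_{j+1}})$. Suppose that, without contamination, a test has level at most $\alpha$ and power at least $\alpha'$ at all distances $\ge\rho$. Then*
$$\sup_{\mu\in\mathcal E}\sup_t|PIF(t;\mu)|\ge(c_j-o(1))\frac{\alpha'-\alpha}{\sqrt K\,\rho}.$$

**Proof.** Put $\rho'=(1+r^{-1/4})\rho$. Then $\Pi(0)\le\alpha$ and $\Pi(\rho')\ge\alpha'-o(1)$. Integrate (5) over $(0,\rho')$. The remainder contributes $O(\rho^{2j+2}r^{-j-1/2})=o(1)$. □

The limiting power of a DPD test rises at distances of order $r^{1/4}$, with slope of order $r^{-1/4}$. The remainder in (5) for $j=1$ is then of order $r^{-3/4}$. Thus, for large $r$ and on every balanced design, (3) is within 26% of the least average sensitivity of any test with the same slope.

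## 4. Lower Bounds for the Level and Power under Contamination

The PIF describes only the derivative at $\epsilon=0$. For $\epsilon>0$ we need contaminated null and alternative models that no test can tell apart. We join them by a path along which the low-order cumulants stay fixed.

**Lemma 4.1.** *Let $Z_1,\dots,Z_N$ be independent and $A$-regular. Let $y_1,\dots,y_N$ be continuously differentiable on $[0,t_0]$ and positive on $(0,t_0)$. Suppose that the cumulants of $S_t=\sum_l\sqrt{y_l(t)}\,Z_l$ up to order $m\ge1$ do not depend on $t$. Then, for all $s>0$,*
$$TV(sS_0+W,\ sS_{t_0}+W)\le C\sqrt r\,s^{m+1},$$
*where $C$ depends only on $m$, $A$ and the functions $y_l$.*

**Proof.** Let $Z$ be regular, with moment generating function $M$. Comparing Taylor coefficients in $\nabla M=M\nabla\log M$ shows that every polynomial map $Q$ satisfies
$$E\langle Z,Q(Z)\rangle=\sum_{k\ge1}\frac1{k!}\langle\kappa_{k+1}(Z),E\nabla^kQ(Z)\rangle.\tag{7}$$
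Fix a test and put $u_l=s\sqrt{y_l(t)}$. On $(0,t_0)$,
$$\frac d{dt}E\Psi(sS_t)=\sum_lu_l'\,E\langle Z_l,F_l(Z_l)\rangle,\qquad F_l(z)=E\nabla\Psi\Big(u_lz+\sum_{i\ne l}u_iZ_i\Big).$$
Replace $F_l$ by its polynomial from Lemma 3.1(ii) and apply (7). This gives
$$E\langle Z_l,F_l(Z_l)\rangle=\sum_{k=1}^{m-1}\frac{u_l^k}{k!}\langle\kappa_{k+1}(Z_l),E\nabla^{k+1}\Psi(sS_t)\rangle+R_l,$$
where $|R_l|\le\frac12A^{m+1}\sqrt{r\,(m+1)!}\;u_l^m$. For $1\le k\le m-1$,
$$\sum_lu_l'u_l^k\,\kappa_{k+1}(Z_l)=\frac1{k+1}\frac d{dt}\kappa_{k+1}(sS_t)=0,$$
so only the remainders contribute. Since $|u_l'|u_l^m=\frac12s^{m+1}|y_l'|y_l^{(m-1)/2}$, integration over $t$ completes the proof. □

**Theorem 4.2.** *Put $d_1=2$, and $d_j=j^{-5/2}/30$ for $j\ge2$. Along any sequence of designs with $r\to\infty$, the following hold, even if $\sigma$ and the nuisance coefficients are known.*

*(i) If $j$ is fixed and $0<\epsilon=o(r^{\nu_{j+1}})$, then $\rho^*(\epsilon)\ge(d_j-o(1))\,\epsilon/\sqrt K$.*

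*(ii) For all $\epsilon$ and all large $r$, $\rho^*(\epsilon)\ge c\,r^{1/4}$, where $c>0$ depends only on $\alpha$ and $\alpha'$.*

**Proof.** Part (ii) is classical (Baraud, 2002). It also follows from Lemma 4.1 with $S_t=\sqrt t\,G$, $m=1$, and $s$ a small multiple of $r^{-1/4}$.

For (i), we construct a constant $d>0$ and random vectors $B_0,B_1$, possibly dependent on $G$, such that for all $s>0$
$$\|B_0\|_\infty,\|B_1\|_\infty\le\sqrt{Kr/n},\qquad TV\big(sB_0+W,\ s(dG+B_1)+W\big)\le C\sqrt r\,s^{2j+2}.\tag{8}$$
The constants $d$ and $C$ will not depend on the design. We then convert (8) into a lower bound with constant $d/a$.

*Step 1: the case $j=1$.* Let $h$ be odd and Lipschitz with $|h|\le1$. Put $d=2E[\xi h(\xi)]$ and $H=Dh(\zeta)$. Taking $h$ close to the sign function makes $d/a$ arbitrarily close to $2$. Since $E[GH^T]=(d/2)P$,
$$\mathrm{Cov}(dG-H)=d^2P-d^2P+\mathrm{Cov}(H)=\mathrm{Cov}(H).$$
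Both $H$ and $dG-H$ are symmetric and $A$-regular, with $A$ depending only on $h$. An independent centred normal vector $Z'$ with their common covariance is also $A$-regular, because the Poincaré inequality bounds this covariance by $A^2I$.

For $Z=H$ or $Z=dG-H$, the path $\sqrt t\,Z+\sqrt{1-t}\,Z'$ has constant cumulants up to order three. Two applications of Lemma 4.1 give (8) with $B_0=H$ and $B_1=-H$.

*Step 2: the case $j\ge2$.* Write $\arcsin x=\sum_{k\text{ odd}}w_kx^k$, where $w_k>0$ and $\sum w_k=\pi/2$. Put
$$\Sigma_+=\sum_{k\equiv1\ (4)}w_k\Sigma^{\circ k},\qquad \Sigma_-=\sum_{k\equiv3\ (4)}w_k\Sigma^{\circ k}.$$
These matrices are positive semidefinite, their diagonals add up to $\pi/2$, and $\Sigma_+-\Sigma_-=\operatorname{arcsinh}\Sigma$ entrywise. With independent $\zeta_\pm\sim N_n(0,\Sigma_\pm)$, define coordinatewise
$$U=D(\sin\zeta_+\cos\zeta_-),\qquad V=D(\cos\zeta_+\sin\zeta_-).$$
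For centred jointly normal $x,x'$ with common variance $v$ and covariance $c$, we have $E\sin x\sin x'=e^{-v}\sinh c$ and $E\cos x\cos x'=e^{-v}\cosh c$. Hence
$$\mathrm{Cov}(U)-\mathrm{Cov}(V)=e^{-\pi/2}D\sinh(\Sigma_+-\Sigma_-)D=e^{-\pi/2}P.\tag{9}$$
By Schur's product theorem, $D\Sigma^{\circ k}D=P\circ\Sigma^{\circ(k-1)}\preceq I$. Thus $D\Sigma_\pm D\preceq(\pi/2)I$. The gradient of $\sin x\cos x'$ has norm at most one, so $U$ and $V$ are $\sqrt{\pi/2}$-regular. They are also symmetric, with coordinates bounded by $\sqrt{Kr/n}$.

Next let $y(t)\in\mathbb R^j$ solve
$$y_l'=\prod_{i\ne l}\frac{y_i}{y_i-y_l},\qquad y_l(0)=\sin^2\frac{(2l-1)\pi}{4j}.$$
The product is the value at zero of the $l$-th Lagrange polynomial for the nodes $y_1,\dots,y_j$. Hence $\sum_ly_l'=1$, and $\sum_ly_l'y_l^{k-1}=0$ for $2\le k\le j$. So $\sum_ly_l(t)$ grows at unit speed, while the power sums of orders $2,\dots,j$ stay constant.

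The initial nodes are Chebyshev nodes, for which
$$|y_l'(0)|=\frac1j\cot\frac{(2l-1)\pi}{4j}\le\frac4\pi.$$
They lie at least $1/(4j^2)$ from each other and from $0$ and $1$. As long as each node has moved by at most $1/(32j^3)$,
$$|y_l'|\le\frac4\pi\Big(\frac{1+1/(8j)}{1-1/(4j)}\Big)^{j}<2.$$
The solution therefore exists, with all $y_l\in(0,1)$, for $|t|\le t_0=1/(64j^3)$.

Take copies $U_l$ of $U$ and $V_l$ of $V$, independent of each other and of $G$. For $0\le t\le t_0$, set
$$S_t=\sum_{l=1}^j\sqrt{y_l(-t)}\,U_l+\sum_{l=1}^j\sqrt{y_l(t)}\,V_l+\sqrt{e^{-\pi/2}t}\;G.$$
Its covariance is constant by (9). Its even cumulants of orders $4,\dots,2j$ are constant because the power sums are, and its odd cumulants vanish. Lemma 4.1 with $m=2j+1$ gives (8) for $B_0=S_0/(2j)$ and $dG+B_1=S_{t_0}/(2j)$. Here $d=e^{-\pi/4}/(16j^{5/2})$, so that $d/a>d_j$.

*Step 3: passage to the model (1).* Fix $\omega\in(0,1/2)$ and set
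$$s=\frac{(1-\omega)\epsilon}{a\sqrt{Kr}},\qquad \mu=sdG\in\mathcal E,\qquad w=\sqrt\eta.$$
The total variation in (8) tends to zero by the assumption on $\epsilon$. The coordinates of $sB_0$ and $sB_1$ are at most $(1-\omega)\eta/a$ in absolute value. Also,
$$\|\mu\|=(1+o_P(1))\frac{(1-\omega)d\epsilon}{a\sqrt K}.$$
Each $\mu_i$ has standard deviation at most $d\eta/a$. Since $r\le n$, eventually $\eta\le n^{-1/(4j+4)}$. A union bound then gives $\|\mu\|_\infty\le w/2$ with probability tending to one.

Let $f(y)=\sup_{|u|\le w}|\phi'(y-u)|$ and $J=\int f$. By dominated convergence, $J\to\int|\phi'|=a$. For large $r$, whenever $|x|\le w/2$ and $|b|\le(1-\omega)\eta/a$,
$$(1-\eta)\phi(y-x-b)+\frac\eta Jf(y)\ge(1-\eta)\phi(y-x)+\Big(\frac\eta J-|b|\Big)f(y)\ge(1-\eta)\phi(y-x).$$
The left side is thus the density of an $\eta$-contamination of $N(x,1)$.

Now replace each coordinate of the two vectors in (8), independently with probability $\eta$, by a draw from $f/J$. This does not increase total variation. Given $B_0$, the first vector follows (1) with mean $0$ and $\sigma=1$. Given $(G,B_1)$, and outside an event of vanishing probability, the second follows (1) at a distance of at least $(1-2\omega)d\epsilon/(a\sqrt K)$. A test with level $\alpha$ and power $\alpha'$ at these distances would give $\alpha'-\alpha\le o(1)$, which is impossible. Letting $\omega\downarrow0$, and $d/a\uparrow2$ when $j=1$, proves (i). □

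For balanced designs and $r^{1/4}\ll\epsilon\ll r^{3/8}$, the benchmark (4) is therefore within a factor $1.576+o(1)$ of the separation of any test.

## 5. Illustrations: Designs and Tests Showing Sharpness

Throughout this section $r=p$, and we test $H_0:\beta=0$ with $\sigma$ unknown. The design consists of $R$ replicates of each row of an $M\times r$ matrix $X_0$, so that $n=MR$. Our tests depend on the data through
$$Z_l=R^{-1/2}\sum_{i\in\text{cell }l}\operatorname{sgn}(Y_i),\qquad l=1,\dots,M.$$
Write the mean in cell $l$ as $\sigma\theta_l/\sqrt R$. Then $\theta$ lies in the column space $\mathcal E_0$ of $X_0$, and the distance is $\|\theta\|$. Under (1), $\mathrm{Var}\,Z_l\le1$ and
$$EZ_l=(1-\eta)\sqrt R\,\{2\Phi(\theta_l/\sqrt R)-1\}+b_l,\qquad |b_l|\le\epsilon/\sqrt M.\tag{10}$$
Let $R\to\infty$ with $X_0$ and $\epsilon$ fixed. If $\theta$ and $b$ converge, the central limit theorem gives, at their limits,
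$$Z\xrightarrow{\ \mathcal D\ }N_M(a\theta+b,I).\tag{11}$$

**Theorem 5.1.** *Fix $j$, and let $r\to\infty$ with $r^{\nu_j}\ll\rho\le\sqrt r$. In the one-way layout $X_0=I_r$, with $R=R(r)$ large enough, there are tests whose uncontaminated level tends to zero and for which*
$$\Pi(\rho)\to\tfrac12,\qquad \Pi(2\rho)\to1,\qquad \rho\,\Pi'(\rho)\to1,\qquad \rho\,\Gamma(\rho)\to c_j.$$

**Proof.** Let $Q$ attain $\lambda_j$, with $E|Q(\xi)|=1$, and put $s=a\rho/\sqrt r$. Then $s\le1$ and $rs^{4j}\to\infty$. Define the $\mathbb R^2$-valued polynomials
$$q(x)=\Big(\int_0^xQ,\ x^2\Big)=\sum_{k=1}^{2j}q_kx^k,\qquad \tilde q(z)=\sum_{k=1}^{2j}q_ks^{-k}He_k(z),$$
and write $Eq(\xi)=(\bar q,1)$. Choose a smooth $g:\mathbb R^2\to[0,1]$ with bounded derivatives such that

- $g(u,v)=0$ for $v\le1/2$;
- $g(u,v)=1$ for $v\ge2$;
- $g(u,v)=\frac12+(u-\bar q)/\lambda_j$ near $(\bar q,1)$.

The test is $F(Z)=g(T)$, where $T=r^{-1}\sum_l\tilde q(Z_l)$.

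First fix $r$. For an observation $i$ in cell $l$, a Taylor expansion in (2) gives, uniformly in $y$,
$$\psi_i(y)=R^{-1/2}\operatorname{sgn}(y)\,E\partial_lF(Z)+O(R^{-1}).$$
Consequently $\partial_i\Psi(\mu)=2\phi(\mu_i)R^{-1/2}E\partial_lF(Z)+O(R^{-1})$. The derivatives of $F$ grow polynomially, $|EZ_l|\le|\theta_l|$, and $Z_l-EZ_l$ is sub-Gaussian uniformly in $R$. So these expectations and the implied constants are bounded by a polynomial in $\|\theta\|$.

The averages $\Pi$ and $\Gamma$ correspond to $a\theta_l=s\xi_l$, with independent standard normal $\xi_l$. By (11), dominated convergence and the symmetry between cells, as $R\to\infty$,
$$\rho\,\Gamma(\rho)\to E|A_r|/a,\qquad \rho\,\Pi'(\rho)\to E[\xi_1A_r],\qquad A_r=sE_W\langle\nabla g(T),\tilde q'(Z_1)\rangle.\tag{12}$$
In $A_r$, and for the rest of the proof, $Z_l=s\xi_l+W_l$.

Now let $r\to\infty$. Since $E\,He_k(x+W_1)=x^k$,
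$$E_W\tilde q(Z_1)=q(\xi_1),\qquad sE_W\tilde q'(Z_1)=q'(\xi_1).$$
The $L^4$ norms of $\tilde q(Z_1)$ and $s\tilde q'(Z_1)$ are $O(s^{-2j})$. Hence $T$ and $T^\circ=T-\tilde q(Z_1)/r$ both converge in probability to $(\bar q,1)$. Replacing $T$ by $T^\circ$ changes $A_r$ by $O(r^{-1}s^{-4j})=o(1)$ in $L^2$. As $T^\circ$ is independent of $(\xi_1,W_1)$,
$$A_r=\langle E_W\nabla g(T^\circ),q'(\xi_1)\rangle+o_{L^2}(1)=Q(\xi_1)/\lambda_j+o_{L^2}(1).$$
The two limits in (12) therefore tend to $c_j$ and $1$, and $Eg(T)\to1/2$.

The second coordinate of $T$ tends to $0$ under $H_0$, and to $4$ under the alternatives defining $\Pi(2\rho)$. This gives the remaining limits. Finally, choose $R(r)$ so large that the errors from finite $R$ tend to zero. □

Theorems 3.2 and 5.1 together identify the best constant.

**Corollary 5.2.** *Fix $j$, and let $r\to\infty$ with $r^{\nu_j}\ll\rho\ll r^{\nu_{j+1}}$. Over all sequences of balanced designs and level-$\alpha$ tests with $\liminf\rho\,\Pi'(\rho)>0$, the least value of $\liminf\Gamma(\rho)/\Pi'(\rho)$ is exactly $c_j$.*

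The next result concerns the separation, and so holds uniformly over alternatives and contaminations.

**Theorem 5.3.** *Consider $H_0:\beta=0$ with $\sigma$ unknown.*

*(i) For every $X_0$ of rank $r$, every $\epsilon\ge0$ and all large $R$,*
$$\rho^*(\epsilon)\le\sqrt{2\pi}\,\epsilon+Cr^{1/4},$$
*where $C$ depends only on $\alpha$ and $\alpha'$.*

*(ii) Put $e_1=2$, and $e_j=\sqrt{2\pi}\,\{(2j-1)!!\}^{-1/(2j)}$ for $j\ge2$. For each $j$ and $\omega>0$ there are $k$ and $C$, depending only on $j,\omega,\alpha,\alpha'$, with the following property. For all $r\ge k$ and $\epsilon\ge0$, some balanced design satisfies*
$$\rho^*(\epsilon)\le(e_j+\omega)\epsilon+Cr^{\nu_j}.$$

**Proof.** *Step 1: estimating a norm.* Let $m$ be even, $Z\sim N_M(x,I)$ and $T=\sum_lHe_m(Z_l)$. The identity $He_m(x+w)=\sum_k\binom mkx^{m-k}He_k(w)$ gives
$$ET=\|x\|_m^m,\qquad \mathrm{Var}\,T\le C\big(M+\|x\|_m^{2m-2}\big).$$
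For $v>0$,
$$|T_+^{1/m}-v|\le\min\{|T-v^m|^{1/m},\ |T-v^m|/v^{m-1}\}.$$
Use the first bound when $\|x\|_m\le M^{1/(2m)}$ and the second otherwise. Fix a positive $\alpha_0<\min(\alpha/2,1-\alpha')$. By Chebyshev's inequality, $T_+^{1/m}$ is within $CM^{1/(2m)}$ of $\|x\|_m$ with probability at least $1-\alpha_0$, for every $x$.

We can thus estimate either of two seminorms $N(x)$ by a statistic $\hat N$, to accuracy $\Delta$:

- $N(x)=\|x\|_{2j}$, with $\Delta=CM^{1/(4j)}$;
- $N(x)=\|P_0x\|$, with $\Delta=Cr^{1/4}$, where $P_0$ projects onto $\mathcal E_0$.

The second case uses $m=2$ in an orthonormal basis of $\mathcal E_0$.

*Step 2: the test.* Put
$$B=\max\{N(b):\|b\|_\infty\le\epsilon/\sqrt M\},\qquad \ell=\min\{N(\theta):\theta\in\mathcal E_0,\ \|\theta\|=1\}.$$
Reject when $\hat N>B+\Delta$ or $\|Z\|>A$, where $A$ satisfies $\Pr(\|W\|>A-\epsilon)\le\alpha_0$. In the limit model (11), the level is at most $2\alpha_0<\alpha$. The power is at least $1-\alpha_0>\alpha'$ whenever $a\ell\|\theta\|\ge2B+3\Delta$.

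For all large $R$, the test has level at most $\alpha$ and power at least $\alpha'$ at these distances. Otherwise, take a sequence of violations along which $b$ converges and either $\theta$ converges or $\|\theta\|\to\infty$. The first case contradicts (11), because the boundary of the rejection region has Lebesgue measure zero. In the second case, (10) gives $\|Z\|\to\infty$ in probability, so the power tends to one. Therefore
$$\rho^*(\epsilon)\le\frac{2B+3\Delta}{a\ell}.\tag{13}$$
For $N(x)=\|P_0x\|$ we have $\ell=1$ and $B\le\epsilon$. Since $2/a=\sqrt{2\pi}$, this proves (i).

*Step 3: the design.* Let $m=2j$ and $g_m=(E\xi^m)^{1/m}$. Let $|\cdot|_q$ denote the $q$-norm under the uniform probability on the coordinates. Given a small $\omega'>0$, we construct a balanced $X_0$ with $M=O(r)$ such that
$$|\theta|_1\le(a+\omega')|\theta|_2,\qquad |\theta|_m\ge(g_m-\omega')|\theta|_2\qquad\text{for all }\theta\in\mathcal E_0.\tag{14}$$

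If $u$ is uniform on the unit sphere of $\mathbb R^d$, the absolute moments of $\sqrt d\,u_1$ tend to those of $\xi$. So there is a $k$ such that, for all $d\ge k$, linear functions on the sphere satisfy (14) with $\omega'/2$ in place of $\omega'$.

By Seymour and Zaslavsky (1984), for each $d$ and $t$ there is a finite subset of the sphere on which every polynomial of degree at most $t$ has its spherical average. Take $t\ge m$ large enough to approximate $|x|$ closely on $[-1,1]$ by a polynomial of degree $t$. For each $d\in[k,2k)$, we obtain a finite set on which all linear functions satisfy (14). Repeating the points of each set equally often, we may assume that it has $N_0d$ points, with $N_0$ independent of $d$.

Write $r\ge k$ as a sum of integers in $[k,2k)$. Let $X_0$ be block diagonal, with the corresponding point sets as the rows of its blocks. Then $M=N_0r$ and $X_0^TX_0=N_0I$. All rows have unit length, so the design is balanced. Jensen's inequality carries (14) from the blocks to the whole design.

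For $j=1$, take $N(x)=\|P_0x\|$. Then $\ell=1$ and
$$B=\epsilon\max_{0\ne\theta\in\mathcal E_0}|\theta|_1/|\theta|_2\le(a+\omega')\epsilon.$$
For $j\ge2$, take $N(x)=\|x\|_m$. Then $B=\epsilon M^{1/m-1/2}$ and $\ell\ge(g_m-\omega')M^{1/m-1/2}$. In both cases $\Delta/\ell=O(r^{\nu_j})$, and (13) gives (ii) when $\omega'$ is small. □

**Corollary 5.4.** *Let $\rho^\circ(r,\epsilon)$ be the infimum of $\rho^*(\epsilon)$ over all balanced designs with $r$ restrictions, allowing any $p$ and any $n\ge\epsilon^2$. Let $r\to\infty$ and $\epsilon=\epsilon(r)$.*

1. *$\rho^\circ\asymp r^{1/4}+\epsilon$ if and only if $\epsilon=O(r^c)$ for some $c<1/2$.*
2. *If $r^{1/4}\ll\epsilon\ll r^{3/8}$, then $\rho^\circ/\epsilon\to2$.*
3. *If $\epsilon\gg r^{3/8}$, then $\limsup\rho^\circ/\epsilon\le\sqrt{2\pi}/3^{1/4}<1.905$.*

**Proof.** The lower bounds follow from Theorem 4.2, with $j$ chosen so that $\nu_{j+1}>c$ in part 1 and with $j=1$ in part 2. The upper bounds follow from Theorem 5.3(ii) with $j=1$ or $j=2$. If the condition in part 1 fails, there is a subsequence along which $\epsilon\gg r^{\nu_j}$ for every $j$. Since $e_j\to0$, we have $\rho^\circ/\epsilon\to0$ along that subsequence. □

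## 6. Discussions

On balanced designs with many restrictions, the guarantees derived from Ghosh and Basu (2018b) leave little room for improvement. At $\tau=1/2$, their ratio of average sensitivity to slope is within 26% of a bound valid for all tests. Their separation has the optimal order whenever $\epsilon=O(r^c)$ with $c<1/2$. Outside that range, suitable designs and statistics of higher degree improve on the order $\epsilon$ by an unbounded factor. These comparisons use the DPD limit with $n\to\infty$ first; our lower bounds need no relation between $n$ and $r$.

Three questions remain open. For $r^{\nu_j}\ll\epsilon\ll r^{\nu_{j+1}}$ with $j\ge2$, we locate the best separation constant only between $d_j\asymp j^{-5/2}$ and $e_j\asymp j^{-1/2}$. For unequal leverages our bounds lose the factor $\sqrt K$, and we do not claim that they are sharp. Finally, the constructions of Section 5 use heavy replication and no nuisance regressors, and it would be useful to know how far these conditions can be relaxed.

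## Appendix A. Notations

- $\phi$ and $\Phi$ are the standard normal density and distribution function.
- $W$ is a standard normal vector of the appropriate dimension, independent of all other variables. $E_W$ is expectation over $W$ alone.
- $He_k$ is the monic Hermite polynomial orthogonal under $\phi$, and $He_\iota(w)=\prod_iHe_{\iota_i}(w_i)$.
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of vectors or tensors. $\|\cdot\|_q$ is the $\ell^q$ norm of a vector or the $L^q$ norm of a scalar random variable.
- $\nabla^k$ is the tensor of $k$-th partial derivatives, and $\kappa_k(Z)$ is the $k$-th cumulant tensor of $Z$.
- Scalar functions act entrywise on vectors and matrices. The symbol $\circ$ denotes the entrywise product, and $\preceq$ the positive semidefinite order.
- $TV(Z,Z')=\sup_\delta|E\delta(Z)-E\delta(Z')|$, the supremum being over all tests.
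- $x_+=\max(x,0)$. We write $x\ll y$ when $x/y\to0$, and $x\asymp y$ when $x/y$ stays between two positive constants.
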